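\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setenumerate[1]{label=\rm(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HL}{\mathcal{H}}
\newcommand{\TL}{\mathcal{T}}
\newcommand{\Brow}{\mathcal{B}_{\mathrm{row}}}
\newcommand{\Bcol}{\mathcal{B}_{\mathrm{col}}}
\newcommand{\C}{\mathcal{C}}

\title{When Does Temporary Exchange Have a Core?\\[2pt]
\large A Classification of the Preference Domains Closed under Renaming, Vetoes and Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a temporary exchange, an agent cares both about the house she receives and about the tenant who receives hers, and the (weak) core can be empty. We classify the preference domains that guarantee a non-empty core, among all domains closed under vetoes, truncation, and independent renaming of houses and tenants. Trades may be tied with each other, but not with staying at home. There are exactly four maximal such domains. Two are elementary. The third consists of what we call house-led preferences, and the fourth is its mirror image. House-led markets may mix agents who care only about houses, agents who care only about tenants, agents with Leontief preferences, and agents who rank houses first and tenants second. On every closed domain not contained in one of the four, deciding whether the core is non-empty is NP-hard. The existence proof rests on an extension of Tan's stable partition theorem from pairs to trading cycles of arbitrary length.
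\end{abstract}

\section{Introduction}

Every housing market in the sense of \citet{SS74} has a core stable allocation, and Gale's Top Trading Cycles algorithm (TTC) finds one. When houses are lent and later returned, owners also care about who stays in them. \citet{AL18} modelled this as the \emph{temporary exchange problem}, in which agents rank (house, tenant) pairs. They showed that the core can be empty and that, with ties, deciding its non-emptiness is NP-hard. They also showed that TTC still works if every agent ranks the houses strictly and uses tenants only to break ties, and symmetrically with the two roles exchanged.

The later existence results that we know of for markets of arbitrary size have the same form. \citet{KM23} proved that the strong core is non-empty if all agents are demand lexicographic or all are supply lexicographic. For separable preferences they proved this for three agents who find everything acceptable, and showed that it fails for larger markets. \citet{HP22} applied TTC to egocentric preferences, under which an agent's own house comes first. \citet{Kl25} characterized TTC on lexicographic domains. \citet{Wa26} found maximal extensions of the egocentric domain that admit an individually rational, efficient and strategyproof rule, and that rule is again a form of TTC.

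This leaves a basic question. How may agents trade off houses against tenants if a core stable allocation is always to exist? In particular, is stability possible only when one of the two concerns is a tie-breaker?

\paragraph{Contributions}
We answer the question for all domains closed under vetoes, truncation, and independent renaming of houses and tenants. We assume that no trade is tied with staying at home, and we use the weak core, as \citet{AL18} do. Our main result (Theorem~\ref{thm:main}) is that exactly four maximal domains guarantee a non-empty core. For every closed domain that is not contained in one of them, deciding non-emptiness is NP-hard.

The main positive case is the domain of \emph{house-led} preferences. Apart from a condition on ties, it requires the following. If house $a$ with some tenant is better than an acceptable pair $(b,y)$, then $(a,y)$ is at least as good as $(b,y)$. An agent who cares only about tenants satisfies this, as does an agent who cares only about houses. Thus one existence theorem covers housing markets, the marriage markets of \citet{GS62}, and markets that mix both kinds of agent with Leontief and house-first lexicographic agents.

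The associated games need not be balanced, so the core theorem of \citet{Sc67} does not apply to them. We instead extend the stable partition theorem of \citet{Ta91} from pairs to arbitrary families of directed cycles (Theorem~\ref{thm:perm}). The closest earlier result is that of \citet{AF03}. They used Scarf's lemma to obtain a fractional stable matching in every hypergraph, and derived Tan's theorem from it. Our proof is also a fixed point argument. It produces a permutation in which each agent's house comes from a cycle at least as good as the cycle that supplies her tenant. This orientation is what house-led preferences need.

Two consequences follow. On closed domains of strict preferences, either a core stable allocation can always be found in polynomial time, or deciding existence is NP-hard. If agents combine house and tenant scores by a common continuous function, with vetoes and reservation levels allowed, the core is guaranteed exactly when that function has the Leontief form $\min\{f,g\}$.

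\section{Temporary Exchange Problem}

There is a finite set $N$ of agents. Each owns one house, and we name a house after its owner. An \emph{allocation} is a permutation $p$ of $N$. Agent $i$ receives house $p(i)$ and has tenant $p^{-1}(i)$. Her \emph{outcome} $(p(i),p^{-1}(i))$ is either $(i,i)$, in which case she is \emph{idle}, or a \emph{trade} $(a,x)$ with $a,x\in N\setminus\{i\}$. We use $a,b$ for houses and $x,y,z$ for tenants.

Agent $i$ has a weak order over her outcomes, represented by a function $u_i$ with $u_i(i,i)=0$. We assume throughout that no trade has value $0$. A trade is \emph{acceptable} if its value is positive. The ranking of the unacceptable trades does not affect the core, so we give them all the value $\bot=-1$. We write $u_i(p)$ for the value of $i$'s outcome in $p$. Preferences are \emph{strict} if no two acceptable trades are tied, and \emph{dichotomous} if all acceptable trades are tied.

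A \emph{trading cycle} is a directed cycle on at least two distinct agents, and a \emph{loop} is a cycle on one agent. For a member $i$ of a cycle $C$, let $C^+(i)$ and $C^-(i)$ be her successor and predecessor, and put $u_i(C)=u_i(C^+(i),C^-(i))$. A trading cycle is \emph{acceptable} if $u_i(C)>0$ for all $i\in C$.

\section{Properties of allocations and domains}

An allocation $p$ is \emph{individually rational} if $u_i(p)\ge 0$ for all $i$. It is \emph{core stable} if no non-empty coalition can reallocate its own houses so that all its members are strictly better off. Equivalently, $p$ is individually rational and no acceptable cycle $C$ \emph{blocks} it, where blocking means that $u_i(C)>u_i(p)$ for all $i\in C$. A Pareto improvement of a core stable allocation is core stable. Hence a non-empty core always contains a Pareto optimal allocation.

A \emph{pattern} is a finite matrix whose entries are positive numbers or $\bot$. Only the positions of $\bot$ and the relative order of the other entries matter. The preferences of agent $i$ form a pattern with a row for each other house and a column for each other agent. A \emph{domain} is a set of patterns closed under the following operations.
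\begin{itemize}
\item \emph{Renaming}: permuting the rows, permuting the columns, or adding a row or column consisting of $\bot$.
\item \emph{Veto}: deleting a row or a column.
\item \emph{Truncation}: replacing all entries below some level by $\bot$.
\end{itemize}
An instance is \emph{over} a domain $\D$ if every agent's pattern lies in $\D$. A domain thus restricts how houses are traded off against tenants, without reference to their names. Since rows and columns are renamed independently, a restriction such as ``swaps only'' is not a domain in this sense.

Consider the following conditions on a pattern $u$, each required for all acceptable entries $(a,x)$ and $(b,y)$:
\begin{align*}
u(a,x)>u(b,y)&\ \Longrightarrow\ u(a,y)\ge u(b,y), \tag{H}\\
u(a,x)>u(b,y)&\ \Longrightarrow\ u(b,x)\ge u(b,y), \tag{T}\\
u(a,x)=u(b,y)&\ \Longrightarrow\ \max\{u(a,y),u(b,x)\}\ge u(b,y). \tag{E}
\end{align*}
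All three hold automatically when $a=b$ or $x=y$. We define four sets of patterns.
\begin{itemize}
\item $\HL$ consists of the \emph{house-led} patterns, those that satisfy (H) and (E).
\item $\TL$ consists of the \emph{tenant-led} patterns, those that satisfy (T) and (E).
\item $\Brow$ consists of the dichotomous patterns and the patterns whose acceptable entries lie in one row.
\item $\Bcol$ consists of the dichotomous patterns and the patterns whose acceptable entries lie in one column.
\end{itemize}
Each is closed under the three operations, and none contains another. Indeed, $\left(\begin{smallmatrix}2&2\\ \bot&1\end{smallmatrix}\right)$ lies only in $\HL$, and its transpose lies only in $\TL$. The pattern $\left(\begin{smallmatrix}1&\bot\\ \bot&1\end{smallmatrix}\right)$ lies only in $\Brow$ and $\Bcol$. These two are separated by $(2\ \ 1)$ and its transpose.

Transposing all patterns and inverting all allocations preserves core stability. This \emph{symmetry} exchanges $\HL$ with $\TL$ and $\Brow$ with $\Bcol$.

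\section{Core stability}

\begin{theorem}\label{thm:main}
Let $\D$ be a domain, that is, a set of patterns closed under renaming, vetoes and truncation.
\begin{enumerate}
\item If $\D$ is contained in one of $\HL$, $\TL$, $\Brow$, $\Bcol$, then every instance over $\D$ has a core stable allocation.
\item Otherwise some instance over $\D$ has an empty core. Moreover, it is NP-hard to decide whether an instance over $\D$ has a core stable allocation, even if each agent's acceptable trades involve at most two houses and two tenants.
\end{enumerate}
\end{theorem}

We prove (ii) in this section. Part (i) follows from Propositions~\ref{prop:H} and~\ref{prop:B} below.

\subsection{Unavoidable patterns}

We use five kinds of small pattern.
\begin{itemize}
\item A \emph{relay} is the $1\times1$ pattern $(1)$.
\item A \emph{fork} has two rows and one column, with both entries acceptable.
\item A \emph{merge} has one row and two columns, with both entries acceptable.
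\item The \emph{crossing} is $\left(\begin{smallmatrix}1&\bot\\ \bot&1\end{smallmatrix}\right)$.
\item A \emph{switch} has rows $a,b$ and columns $x,y$, with $u(a,x)>u(b,y)>0$. Its other two entries are arbitrary.
\end{itemize}

\begin{lemma}\label{lem:cases}
If a domain $\D$ is contained in none of $\HL$, $\TL$, $\Brow$, $\Bcol$, then one of the following holds.
\begin{itemize}
\item[\rm(A)] $\D$ contains a switch $P$ with $P(a,y)=\bot$ and a switch $Q$ with $Q(b,x)=\bot$.
\item[\rm(B)] $\D$ contains the crossing, a fork and a merge. In addition, it contains either a switch, or both a strict fork and a strict merge.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that all patterns in $\D$ satisfy (E). Then some pattern violates (H), so it has acceptable entries $(a,x)$ and $(b,y)$ with $u(a,x)>u(b,y)>u(a,y)$. Restricting it to these rows and columns and truncating below $u(b,y)$ gives $P$. A violation of (T) gives $Q$ in the same way. So (A) holds.

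Suppose now that some pattern violates (E). Restriction and truncation give the crossing. If $\D$ contains a switch whose other two entries are both $\bot$, then (A) holds with $P=Q$. If $\D$ contains a switch with a third acceptable entry, then the row of that entry is a merge and its column is a fork, so (B) holds.

It remains to treat the case in which $\D$ contains no switch. Take a pattern in $\D\setminus\Brow$. Its acceptable entries occupy at least two rows. Some two of them lie in different rows and have different values, since otherwise all acceptable entries would be tied. These two entries share a column because there is no switch. They therefore form a strict fork. A pattern in $\D\setminus\Bcol$ likewise gives a strict merge, so (B) holds.
\end{proof}

\subsection{Complexity of core stability}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Cores are closely related to kernels of digraphs \citep[see e.g.][]{BG96}. We use the following problem, which is NP-complete \citep{Ch73}.

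\medskip
\noindent\textbf{Name}: \textsc{Kernel}.\\
\textbf{Instance}: A digraph $G=(V,A)$.\\
\textbf{Question}: Is there a set $K\subseteq V$ such that each vertex lies in $K$ if and only if it has no out-neighbour in $K$?
\medskip

Replacing an arc $(v,w)$ by a directed path $v,s,s',w$ preserves the answer, because the conditions at $s$ and $s'$ say exactly that $s\in K\iff s'\notin K\iff w\in K$. So we may assume that $G$ has no loops and at most one arc between any two vertices. We may also delete isolated vertices.

\emph{Rings and junctions.} We describe an instance by a directed network of agents. The successors of an agent index the rows of her pattern, and her predecessors index its columns. All her other trades are unacceptable. In both cases of Lemma~\ref{lem:cases}, $\D$ contains the relay.

For each $v\in V$ we build a directed cycle $R_v$, called a \emph{ring}. For each arc $(v,w)$, the rings $R_v$ and $R_w$ share a \emph{junction}, of one of the following two kinds.
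\begin{itemize}
\item One agent with a switch pattern. Her predecessor and successor are $x,a$ on $R_w$ and $y,b$ on $R_v$.
\item An agent with a strict merge, followed on both rings by an agent with a strict fork. The first prefers her predecessor on $R_w$, and the second prefers her successor on $R_w$.
\end{itemize}
Either way, each agent of the junction strictly prefers $R_w$ to $R_v$. A ring visits its junctions in an arbitrary cyclic order. The part of $R_v$ leading from one junction to the next is a \emph{segment of $v$}. For now, each segment consists of one private relay.

An acceptable cycle might enter a junction on one ring and leave it on the other. We call this a \emph{change of ring}. We will complete the construction so that no acceptable cycle changes ring.

\emph{Case (A).} Number the vertices. For the junction of an arc $(v,w)$, use $P$ if $v>w$ and $Q$ if $v<w$. The switch $P$ forbids a change from $R_v$ to $R_w$, and $Q$ forbids a change from $R_w$ to $R_v$. Every possible change of ring therefore increases the number of the ring. Hence the acceptable cycles are exactly the rings.

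Individually rational allocations now correspond to independent sets $K\subseteq V$. If $v\in K$, or if $v$ has an out-neighbour in $K$, then some junction agent of $R_v$ does not gain from $R_v$. Otherwise every agent of $R_v$ is idle or on a ring that she likes less, so $R_v$ blocks. The allocation is thus core stable exactly when $K$ is a kernel.

\emph{Case (B).} Use whichever kind of junction $\D$ provides. A \emph{critical triple} is an ordered triple of segments that belong to distinct vertices $v_1,v_2,v_3$, where $(v_2,v_3)$ is an arc and $v_1$ is adjacent to $v_2$ in either direction. There are $O(|A|^3)$ critical triples.

For each critical triple, append a \emph{gate} and then a new relay to each of its three segments. A gate consists of a fork, two parallel paths called \emph{lane 1} and \emph{lane 2}, and a merge. For each two of the three gates and each $\ell\in\{1,2\}$, their lanes numbered $\ell$ share one agent with the crossing pattern. Her two acceptable trades are the two ways of passing through her while staying in a lane. Each lane thus contains two crossing agents, and we put private relays before, between and after them. The gates that different triples add to one segment are placed in series.

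Every acceptable cycle traverses whole segments, using one lane in each of their gates. Moreover,
\begin{equation}\label{eq:triple}
\text{no acceptable cycle traverses all three segments of a critical triple.}
\end{equation}
Otherwise it would use the same lane number in two of the three gates, and would visit their common crossing agent twice.

Suppose that an acceptable cycle changes ring, and list in cyclic order the rings it follows between changes. Its changes occur at distinct junctions, and two rings share at most one junction. So the list has length at least three, and any three consecutive rings in it are distinct. Take one change, at the junction of an arc $(v_2,v_3)$. Let $R_{v_1}$ be the ring on the other side of that occurrence of $R_{v_2}$ in the list. The cycle traverses segments of $v_1$, $v_2$ and $v_3$, contrary to \eqref{eq:triple}. Hence the acceptable cycles are exactly the \emph{versions} of the rings, obtained by choosing a lane in each gate of a ring.

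An individually rational allocation therefore consists of one version of $R_v$ for each $v$ in an independent set $K$. Every independent set arises in this way. It uses at most two segments of any critical triple, and these can be given different lanes in the gates of that triple.

Fix such an allocation. If $v\in K$, or if $v$ has an out-neighbour in $K$, then as before no version of $R_v$ blocks. Suppose that neither holds, and consider a critical triple that contains a segment of $v$. We claim that the allocation traverses at most one of its segments. If $v=v_2$, then $v_2,v_3\notin K$. If $v=v_1$ or $v=v_3$, then the other two vertices are adjacent, so at most one of them lies in $K$. This proves the claim. It follows that every gate of $R_v$ has a lane all of whose agents are idle, and the version of $R_v$ that uses these lanes blocks. Again the allocation is core stable exactly when $K$ is a kernel.

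In both cases the instance has polynomial size and uses only patterns from $\D$ of size at most $2\times2$, padded with $\bot$. Its core is non-empty if and only if $G$ has a kernel. Taking $G$ to be a directed triangle gives an instance with an empty core.
\end{proof}

\section{Stable permutations}

We now prove the theorem behind the positive results. It concerns arbitrary rankings of cycles and makes no assumption about houses and tenants.

\begin{theorem}\label{thm:perm}
Let $\C$ be a finite family of directed cycles on $N$ that contains all loops. Suppose that each agent $i$ has a strict linear order $>_i$ on the set $\C_i$ of cycles in $\C$ through her, in which her loop is last. Then there are a permutation $p$ of $N$ and cycles $L_i,U_i\in\C_i$, for $i\in N$, such that
\begin{enumerate}
\item $p(i)=U_i^+(i)$ and $p^{-1}(i)=L_i^-(i)$ for every $i$;
\item $U_i\ge_i L_i$ for every $i$;
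\item every $C\in\C$ has a member $i$ with $L_i\ge_i C$.
\end{enumerate}
\end{theorem}

So each agent takes her house from an upper cycle $U_i$ and her tenant from a lower cycle $L_i$, and the lower cycles alone rule out every deviation. If all trading cycles have length two, the theorem says that each agent weakly prefers her successor to her predecessor, and that no two agents prefer each other to their predecessors. This is a stable partition in the sense of \citet{Ta91}.

\begin{proof}
Let $r_i(C)\in\{0,\dots,m_i\}$ be the rank of $C$ in $\C_i$, counted from the bottom, so that the loop has rank $0$. For $v,i\in C$, let $d_C(v,i)\in\{0,\dots,|C|-1\}$ be the number of steps from $v$ forward along $C$ to $i$. Write $\langle s\rangle=\min\{1,\max\{0,s\}\}$. For $t$ in the box $\prod_{i\in N}[0,m_i]$, define
\begin{align*}
g_v(C,i)&=\bigl\langle\, |C|\,(t_v-r_v(C))-d_C(v,i)\,\bigr\rangle &&\text{for } v,i\in C,\\
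o(C,i)&=1-\max_{v\in C}g_v(C,i) &&\text{for } i\in C,\\
\Phi_i(t)&=\max_{C\in\C_i}\ r_i(C)\,o(C,i) &&\text{for } i\in N.
\end{align*}
One may read $t_v$ as the aspiration of $v$, and $o(C,i)$ as the extent to which $C$ is on offer to $i$. As $t_v$ rises from $r_v(C)$ to $r_v(C)+1$, agent $v$ withdraws $C$ from its members one at a time. She starts with herself and ends with her predecessor.

The map $\Phi$ is continuous and sends the box to itself. By Brouwer's theorem it has a fixed point $t$, at which we evaluate $g$ and $o$ from now on. Let $L_i$ be the cycle of rank $\lfloor t_i\rfloor$ in $\C_i$. If $t_i=0$, let $U_i$ be the loop at $i$. Otherwise let $U_i$ be a cycle that attains the maximum in $\Phi_i(t)$. Then $r_i(U_i)\ge t_i\ge r_i(L_i)$, which is (ii).

Suppose that $C$ violates (iii). Then $r_v(C)>\lfloor t_v\rfloor$, and hence $r_v(C)>t_v$, for all $v\in C$. So every $g_v(C,i)$ is zero. Any $i\in C$ then has $o(C,i)=1$ and $t_i=\Phi_i(t)\ge r_i(C)$, a contradiction.

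For (i), define $p(i)=U_i^+(i)$. We claim that
\begin{equation}\label{eq:key}
L_{p(i)}=U_i\qquad\text{for all } i\in N.
\end{equation}
This is clear if $t_i=0$. Otherwise put $C=U_i$ and $j=p(i)$. Since $r_i(C)\,o(C,i)=t_i>0$, the cycle $C$ is not a loop and $o(C,i)>0$. Therefore
\begin{equation}\label{eq:ineq}
|C|\,(t_v-r_v(C))<d_C(v,i)+1\qquad\text{for all } v\in C.
\end{equation}
For $v=j$ we have $d_C(j,i)=|C|-1$, so \eqref{eq:ineq} gives $t_j<r_j(C)+1$. For $v\ne j$ we have $d_C(v,j)=d_C(v,i)+1$, so \eqref{eq:ineq} gives $g_v(C,j)=0$. If $t_j<r_j(C)$, then $g_j(C,j)=0$ as well. This would give $o(C,j)=1$ and $t_j=\Phi_j(t)\ge r_j(C)$, a contradiction. Hence $\lfloor t_j\rfloor=r_j(C)$, which proves \eqref{eq:key}.

By \eqref{eq:key}, $p(i)=j$ implies $i=L_j^-(j)$. Thus $p$ is injective, so it is a permutation of the finite set $N$, and $p^{-1}(j)=L_j^-(j)$ for every $j$.
\end{proof}

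\section{Domains with a non-empty core}

\subsection{House-led and tenant-led preferences}

To apply Theorem~\ref{thm:perm}, we must break ties so that the house of a higher trade can be combined with the tenant of a lower one. For an acceptable entry $(a,x)$ of a pattern $u$, put
\[
\kappa(a,x)=\bigl(u(a,x),\ |\{z: u(a,z)\ge u(a,x)\}|\bigr).
\]
We compare these pairs lexicographically.

\begin{lemma}\label{lem:order}
Let $u$ be house-led, and let $(a,x)$ and $(b,y)$ be acceptable. If $\kappa(a,x)\ge\kappa(b,y)$, then $u(a,y)\ge u(b,y)$.
\end{lemma}

\begin{proof}
If $u(a,x)>u(b,y)$, this is (H). Otherwise both values equal some $\lambda>0$. Put $Z_a=\{z:u(a,z)\ge\lambda\}$ and $Z_b=\{z:u(b,z)\ge\lambda\}$. Then $|Z_a|\ge|Z_b|$ and $y\in Z_b$. If $y\notin Z_a$, there is some $z\in Z_a\setminus Z_b$. Now $u(a,z)\ge u(b,y)=\lambda$, while $u(a,y)$ and $u(b,z)$ are both less than $\lambda$. This contradicts (H) if $u(a,z)>\lambda$, and (E) if $u(a,z)=\lambda$.
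\end{proof}

\begin{proposition}\label{prop:H}
If all agents are house-led, or all agents are tenant-led, then the core is non-empty.
\end{proposition}

\begin{proof}
By symmetry we may assume that all agents are house-led. Let $\C$ consist of the loops and the acceptable cycles. Each agent orders the acceptable cycles through her by the value of $\kappa$ at the trades they give her. She breaks the remaining ties arbitrarily and puts her loop last. Take $p$, $L_i$ and $U_i$ from Theorem~\ref{thm:perm}.

We show that $u_i(p)\ge u_i(L_i)$ for all $i$. If $L_i$ is the loop, then $p^{-1}(i)=i$ and both sides are $0$. Otherwise $U_i$ and $L_i$ give $i$ acceptable trades $(a,x)$ and $(b,y)$ with $\kappa(a,x)\ge\kappa(b,y)$. Her outcome in $p$ is $(a,y)$, so Lemma~\ref{lem:order} gives the inequality.

In particular, $p$ is individually rational. Every acceptable cycle $C$ has a member $i$ with $L_i\ge_i C$. For her, $u_i(C)\le u_i(L_i)\le u_i(p)$, so $C$ does not block.
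\end{proof}

The games in Proposition~\ref{prop:H} need not be balanced. Take three agents who give value $1$ to every trade, except that agent $1$ rejects $(2,3)$ and agent $2$ rejects $(1,3)$. All three are house-led. The three pairs form a balanced collection, and each pair can give both its members value $1$ by swapping. Neither $3$-cycle is acceptable, so no allocation gives value $1$ to everybody.

\subsection{Nearly dichotomous preferences}

\begin{proposition}\label{prop:B}
Every instance over $\Brow$, and every instance over $\Bcol$, has a non-empty core.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $\Brow$. Execute a maximal family of disjoint acceptable cycles, and suppose that $C$ blocks. By maximality, $C$ shares an agent $i$ with an executed cycle $C'$. Since $u_i(C)>u_i(C')>0$, she is not dichotomous. So she has only one acceptable house, and $C^+(i)=C'^+(i)$. Repeating the argument at this common successor shows that $C=C'$, a contradiction.
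\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Structured preferences}

\subsection{Strict preferences}

Without ties, house-led preferences have a simple form. Houses come first, and a better house can only make the agent more tolerant of tenants.

\begin{lemma}\label{lem:strict}
A strict pattern is house-led if and only if the houses that occur in acceptable trades can be ordered so that, whenever $a$ precedes $b$,
\begin{enumerate}
\item every tenant acceptable with $b$ is acceptable with $a$, and
\item every acceptable trade with $a$ is better than every trade with $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Such an order gives (H), and (E) is vacuous without ties. Conversely, let $(a,x)$ be the best acceptable trade of a strict house-led pattern, and let $b\neq a$. For each acceptable $(b,y)$, condition (H) and strictness give $u(a,y)>u(b,y)$. This proves (i). If $u(b,y)>u(a,z)>0$, then (H) gives $u(b,z)\ge u(a,z)$, which contradicts the preceding inequality applied to $(b,z)$. This proves (ii). Put $a$ first, delete its row, and repeat.
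\end{proof}

For these preferences, a variant of TTC can replace the fixed point.

\begin{quote}
Pruned TTC: Let $E$ contain each arc $(i,j)$ between remaining agents such that house $j$ occurs in an acceptable trade of $i$. As long as possible, delete an arc $(i,j)$ for which there is no $(j,k)\in E$ with $u_j(k,i)>0$. If $E$ becomes empty, leave the remaining agents idle and stop. Otherwise each agent with an outgoing arc in $E$ points to the earliest such house in her order from Lemma~\ref{lem:strict}. Execute a cycle of pointers, remove its agents, and repeat.
\end{quote}

\begin{proposition}
Let $\D$ be a domain of strict patterns. If $\D\subseteq\HL$ or $\D\subseteq\TL$, then a core stable allocation of any instance over $\D$ can be found in polynomial time. Otherwise deciding whether one exists is NP-hard.
\end{proposition}

\begin{proof}
The acceptable entries of a strict pattern in $\Brow$ or $\Bcol$ lie in one row or one column, so the pattern is in $\HL$. The hardness claim therefore follows from Theorem~\ref{thm:main}. By symmetry, it remains to check Pruned TTC for $\D\subseteq\HL$.

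After pruning, the head of every arc has an outgoing arc. So a cycle of pointers exists if $E\ne\emptyset$. If $i$ points to $j$, then $j$ accepts tenant $i$ with some house $k$ such that $(j,k)\in E$. By Lemma~\ref{lem:strict}(i), she also accepts $i$ with the house to which she points. Thus every executed cycle is acceptable. The algorithm clearly runs in polynomial time.

Pruning never deletes an arc of an acceptable cycle of remaining agents, because no arc of such a cycle can be the first to go. A blocking cycle $B$ must therefore meet an executed cycle. Let $C$ be the first one it meets. When $C$ is executed, all arcs of $B$ are in $E$. By Lemma~\ref{lem:strict}(ii), an agent on both cycles can prefer $B$ only if she has the same successor on both. Following successors gives $B=C$, a contradiction.
\end{proof}

\subsection{Preferences built from scores}

Suppose that an agent gives a score $\alpha(a)$ to each house and a score $\beta(x)$ to each tenant, with ties allowed. The following rankings of trades are house-led, and remain so after any vetoes and truncation.
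\begin{itemize}
\item \emph{Leontief}: rank by $\min\{\alpha(a),\beta(x)\}$. Here $u(a,y)\ge\min\{u(a,x),u(b,y)\}$. Caring only about houses and caring only about tenants are special cases.
\item \emph{House-first lexicographic}: rank by $(\alpha(a),\beta(x))$ in lexicographic order. Here $u(a,x)\ge u(b,y)$ implies $\alpha(a)\ge\alpha(b)$, and hence $u(a,y)\ge u(b,y)$. The house-predominant preferences of \citet{AL18} have this form with $\alpha$ injective.
\end{itemize}
By Proposition~\ref{prop:H}, any mixture of such agents has a core stable allocation. For Leontief agents alone, the balancedness argument of \citet{SS74} would also work.

A marriage market is one such mixture. Men rank women's houses and accept any woman as a tenant. Women rank men as tenants and accept any man's house. Matching each man to the woman whose house he receives turns a core stable allocation into a stable matching, since a blocking pair would block by swapping.

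In passing, the lexicographic case yields an allocation in the responsive core, about whose existence \citet{AL18} asked. Let each agent veto the houses that are worse than her own and the tenants who are worse than herself, and rank all other trades lexicographically, above staying at home. Take a core stable allocation. An outcome that is weakly better for an agent in both coordinates, and strictly better in one, is then an acceptable trade of higher value. So no coalition can give such outcomes to all its members.

Finally, suppose that all agents combine scores in $[0,1]$ by the same function $F\colon[0,1]^2\to(0,\infty)$. Let $\D_F$ be the smallest domain that contains all patterns $u(a,x)=F(\alpha(a),\beta(x))$.

\begin{proposition}
Let $F$ be continuous. Every instance over $\D_F$ has a non-empty core if and only if $F(s,t)=\min\{f(s),g(t)\}$ for some functions $f$ and $g$. For every other continuous $F$, deciding non-emptiness over $\D_F$ is NP-hard.
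\end{proposition}

\begin{proof}
If $F$ has this form, then $\D_F\subseteq\HL$. Otherwise put $f(s)=\max_tF(s,t)$ and $g(t)=\max_sF(s,t)$. We always have $F(s,t)\le\min\{f(s),g(t)\}$, so the inequality is strict at some point $(s,t)$. By the intermediate value theorem, we can choose $s'$ and $t'$ to give $F(s',t)$ and $F(s,t')$ any prescribed values strictly between the two sides.

First choose $F(s,t')>F(s',t)>F(s,t)$. Give houses $a,b$ the scores $s,s'$ and tenants $x,y$ the scores $t',t$. Truncating below $F(s',t)$ produces a switch $P$ with $P(a,y)=\bot$. The choice $F(s',t)>F(s,t')>F(s,t)$ symmetrically produces a switch $Q$ with $Q(b,x)=\bot$. Now $P\notin\HL\cup\Brow\cup\Bcol$ and $Q\notin\TL$, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

In particular, no weighted sum with two positive weights guarantees a non-empty core, however small the weight on tenants.

\section{Conclusions}

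Among domains closed under renaming, vetoes and truncation, exactly four maximal ones guarantee a non-empty weak core in temporary exchange. Under strict preferences, the guarantee requires houses to come first for everybody or tenants to come first for everybody. With ties there is much more room, and agents with opposite concerns can share one market.

Our proof for general house-led preferences is not an efficient algorithm, and we make no claim about strategyproofness. The classification also depends on the closure assumptions. Which further domains appear if truncation is dropped, or if houses and tenants can only be renamed together? What is the corresponding classification for the strong core? Finally, Theorem~\ref{thm:perm} applies to any hedonic game once ties are broken and each individually rational coalition is given a cyclic order. Stable partitions have a rich structure theory \citep[see][]{GM24}, and it would be interesting to know how much of it extends to that setting.

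\end{document}
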